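# The Price of Asynchronism in Gallager's Routing Algorithm

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Tsitsiklis and Bertsekas proved that gradient projection routing on path flows tolerates bounded delays, and conjectured similar behavior for Gallager's method and its second derivative version. We give two counterexamples in a model where neighbors exchange marginal costs with bounded delay. On a five-node graph, no step-size bound that depends only on the graph, the inputs, the curvature of the costs, and the delays guarantees convergence. If two links have zero marginal cost at zero flow, one instance defeats all small step sizes. On acyclic networks with $N$ nodes, the step size must in the worst case be $O(\kappa^{-N})$, where $\kappa$ is the golden ratio. For Gallager's update on acyclic networks, with no blocking and with messages delivered in order, we prove that this bound is tight up to a polynomial factor.**

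## I. INTRODUCTION

Optimal routing in a data network is commonly posed as the minimization of a convex cost

$$D=\sum_{(i,k)}D_{ik}(F_{ik}),$$

where $F_{ik}$ is the flow on link $(i,k)$. There are two classical distributed approaches. In one, each origin divides its traffic among complete paths. In the other, due to Gallager [2], each node divides its traffic among its neighbors according to the marginal costs that they report.

Tsitsiklis and Bertsekas [1] showed that the first approach survives uncoordinated updates, outdated information, and slowly settling flows. The step-size bound in their proof depends on the costs only through a Lipschitz constant $L$ of the derivatives $D'_{ik}$. The same is true of Gallager's bound for his synchronous method, which is of order $1/(LN^6)$ for $N$ nodes. It is conjectured in [1, Sec. I] that "qualitatively similar results" hold for Gallager's method under asynchronism, and for its second derivative version [3].

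We show that such an extension is severely limited.

1) *With cycles, there is no bound of this kind.* For every small step size, both methods can fail on a fixed five-node graph with $L=1$ and positive link lengths $D'_{ik}$. No routing loop ever forms. If $D'_{ik}(0)=0$ is allowed, as it is in [1] but not in [2], one choice of costs works for all small step sizes.

2) *Without cycles, the step size may have to be exponentially small.* On an acyclic network with one origin and at most two links out of each node, both methods can fail for every step size above a constant times $\kappa^{-N}$, where $\kappa=(1+\sqrt5)/2$. No report in use is more than eight time units old.

3) *The base $\kappa$ is exact.* On every acyclic network, Gallager's update converges for step sizes below $\kappa^{-N}/L$ divided by a polynomial. Here blocking is omitted and messages arrive in order, while measurements may be averaged and flows may settle slowly, as in [1].

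Section II discusses earlier work and the mechanism behind the examples. Section III contains the model and the main results. Section IV shows that the exponential bound survives a natural change of protocol. All proofs are in the Appendix.

## II. ASYNCHRONOUS NODE-BASED ALGORITHMS

The usual analysis of gradient methods with bounded delays [1], [4, Ch. 7] rests on one observation: small steps make the state change slowly, so old information is nearly correct. For path flows, this analysis has been extended to stochastic virtual circuit models [5] and to convergence rates [6]. For methods of Gallager's type, the closest published results known to us are those of Xi and Yeh [7] and of Zhang, Liu, and Yeh [8, Th. 2]. They allow the nodes to update one at a time, using current marginal costs. We know of no published lower bound showing that outdated marginal costs force a superpolynomial reduction of the step size.

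The observation above fails for Gallager's method, because a node divides its step by its own traffic. An idle node changes its routing completely, however small the step size. This moves no flow, but it changes the marginal cost that the node later reports.

Idle nodes thus perform a form of asynchronous policy iteration. Williams and Baird [9] showed that such iterations can cycle in discounted dynamic programming (see also [10]), and our five-node example is in their spirit. Geometrically increasing link lengths, which our second example uses, are familiar from examples in which the asynchronous Bellman–Ford algorithm sends exponentially many messages [4, Ch. 6]. Those examples concern a finite transient. Under persistent perturbations of the lengths, the error of Bellman–Ford grows only linearly with the number of hops [11].

The effect that we exploit is different. An upward fluctuation of size $e_1$ at one neighbor can make a node choose another neighbor that is normally worse by almost $e_1$. If that neighbor then rises by $e_2$, the node reports a rise of almost $e_1+e_2$. Fluctuations can therefore grow like the Fibonacci numbers. The origin's own small steps supply the first fluctuation, and the amplified signal makes the origin undo those steps.

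## III. THE ROUTING MODEL

No asynchronous form of Gallager's method is specified in [1]. We combine the flow and measurement model of [1] with the recursion of [2].

Each $D_{ik}$ is convex and nondecreasing. Its derivative, the *length* of the link, is $L$-Lipschitz. There may be several destinations. We suppress the destination index and label the destination $0$; sums over nodes also run over destinations.

Node $i\ne0$ has an input $r_i\ge0$ and a nonempty set $S(i)$ of permitted successors. It assigns a fraction $\phi_{ik}$ of its traffic to $k\in S(i)$. The network is *acyclic* if, for each destination, the permitted links contain no directed cycle. We write $D^*$ for the optimal cost.

A loop-free routing $\phi(n)$ determines *desired* path flows $\bar x(n)$. The flow on a path is the input at its origin times the product of the fractions along it. The *actual* path flows $x(n)$ are feasible and satisfy, for each path $\pi$,

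$$x_\pi(n)=\alpha_\pi(n)\bar x_\pi(n)+(1-\alpha_\pi(n))x_\pi(n-1),\qquad 0<\alpha\le\alpha_\pi(n)\le1. \tag{3.1}$$

Let $F_{ik}(n)$ be the actual total link flow, and let $t_i(n)$ be the actual traffic at $i$ for the given destination. Bars denote the corresponding desired quantities. The measurements $\hat F_{ik}(n)$ and $\hat t_i(n)$ are arbitrary convex combinations of the actual values at times $n-B,\dots,n$.

Node $i$ forms

$$\delta_{ik}(n)=D'_{ik}(\hat F_{ik}(n))+\lambda_k(\tau_{ik}(n)),\qquad \lambda_i(n)=\sum_k\phi_{ik}(n)\delta_{ik}(n), \tag{3.2}$$

where $\lambda_0=0$. The number $\lambda_k(\tau_{ik}(n))$ is the latest *report* received from $k$. We assume that $n-B\le\tau_{ik}(n)<n$ and that $\tau_{ik}$ is nondecreasing, so that reports arrive in order. Values at negative times are initial data.

Node $i$ updates at least once in any $B$ consecutive times. At an update it chooses a minimizer $k^*$ of $\delta_{ik}(n)$ and sets $a_{ik}(n)=\delta_{ik}(n)-\delta_{ik^*}(n)$. It obtains $\phi_i(n+1)$ by moving the fraction

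$$\Delta_{ik}(n)=\min\left\{\phi_{ik}(n),\ \frac{\gamma\,a_{ik}(n)}{\mu_{ik}(n)\,\hat t_i(n)}\right\} \tag{3.3}$$

from each $k\ne k^*$ to $k^*$. If $\hat t_i(n)=0$, it moves everything. In all other cases we set $\Delta_{ik}(n)=0$.

Here $\gamma>0$ is the step size and $\mu_{ik}(n)\in[1,K]$ is a scale factor. Gallager's method has $K=1$. At a node with two successors, the second derivative method of [3] also has the form (3.3), with $\mu$ the sum of the curvature estimates for the two alternatives. In the runs constructed for Theorems 3.1 and 3.2, that sum lies in $[1,5]$ wherever its value matters. Both theorems therefore apply to that method with $K=5$.

To prevent loops, [2] and [3] use *blocking*. Node $i$ tags its report if, on a link that it uses, it holds a report that is tagged or is at least $\lambda_i$. It does not start using a link on which it holds such a report. (The rule in [2] tags less often.) Our examples are valid with blocking, with any less restrictive rule, and with none.

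We call a run *simple* if flows settle instantly, local measurements are exact and current, and every report is computed at an update of its sender, just before the routing changes. The last condition is the order of operations in [2]. In a simple run, only the reports are out of date.

Our first network has nodes $0,\dots,4$, a single input $r_4=1$, and the following links. It has $L=1$.

| Links | Length at flow $F$ |
|---|---|
| $(4,0)$ | $3+F$ |
| $(4,3),\ (2,1),\ (1,0)$ | $1+F$ |
| $(3,0)$ | $K+3+F$ |
| $(3,2),\ (2,3)$ | $\rho+F/(4K)$ |

*Theorem 3.1:* Let $0<\gamma\le1/24$ and $0\le\rho<\gamma/(8K)$. However the scale factors are chosen in $[1,K]$, this network has a simple run with $B=8$ in which the routing is always loop-free and

$$D(x(n))\ge D^*+\tfrac1{16}\qquad\text{for all }n.$$

For $\rho=0$ the costs are increasing, strictly convex quadratics. They satisfy the assumptions of [1], so the literal analog of [1, Th. 3.1] is false in this model. For $\rho>0$ all lengths are positive, as [2] requires. The theorem then shows that any valid step-size bound must tend to zero with $\rho$.

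Our second network is acyclic. Let $f_0=0$, $f_1=1$, $f_j=f_{j-1}+f_{j-2}$ be the Fibonacci numbers. Let $H=N-2$, assume $f_H>K+1$, and put $\sigma=(K+1)/f_H$. The nodes are the destination $0$, the *ladder nodes* $1,\dots,H$, and the origin $s=H+1$. The only input is $r_s=1$.

| Links | Length at flow $F$ |
|---|---|
| direct link $(s,0)$ | $s+F$ |
| step link $(1,0)$ | $1+F$ |
| step links $(j,j-1)$, $2\le j\le s$ | $1+c_j+F/H$ |
| skip links $(j,j-2)$, $3\le j\le H$ | $2+F/H$ |

Here $c_j=\sigma f_{j-2}$ for $2\le j\le H$, and $c_1=c_s=0$. All lengths are at least one, $L=1$, and the network does not depend on $\gamma$.

*Theorem 3.2:* Let $\gamma>K(K+1)/f_{N-2}$. However the scale factors are chosen in $[1,K]$, the ladder network has a simple run with $B=8$ in which $D(x(n))\ge D^*+1/6-\gamma$ for all $n$, and $D(x(n))\ge D^*+1/6$ infinitely often.

Choosing a smaller step size makes the method slow on this same network. If all traffic starts on the direct link and no initial report is below the zero-flow shortest distance, the origin diverts at most $\gamma$ per update. It then needs at least $1/(12\gamma)$ updates to come within $1/12$ of $D^*$. Thus every constant step size either admits a nonconvergent run or requires $\Omega(\kappa^N)$ updates.

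The next result shows that no acyclic example is substantially worse.

*Theorem 3.3:* There is a polynomial $P$ with the following property. Consider (3.1)–(3.3), without blocking, on an acyclic network with $N$ nodes and any number of destinations. If

$$\gamma\le\frac{\kappa^{-N}}{L\,P(N,B,K,1/\alpha)},$$

then in every run $D(x(n))\to D^*$, $x(n)-\bar x(n)\to0$, and every limit point of $x(n)$ is optimal.

*Corollary 3.1:* Fix $B\ge8$, $K$, and $\alpha$. Let $\gamma_N$ be the largest number such that every smaller step size gives $D(x(n))\to D^*$ in every run of (3.1)–(3.3) on every acyclic $N$-node network with $L=1$. Then

$$\lim_{N\to\infty}\gamma_N^{1/N}=\frac{\sqrt5-1}{2}.$$

## IV. AN ALTERNATIVE ORDER OF OPERATIONS

In the examples above, a node sometimes reports the cost of a route that it is about to abandon. One might try to repair the method by updating first and reporting afterward. An idle node would then report $\min_k\delta_{ik}$, as in the Bellman–Ford algorithm.

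Call a run *update-first* if every report is of the form $\lambda_k(n+1)$, where $k$ updates at time $n$ and $\delta_{kl}(n+1)=\delta_{kl}(n)$ for all $l$. Theorem 3.3 covers these runs. The exponential obstruction also remains, because a small amount of traffic prevents a node from correcting its routing before it reports.

*Theorem 4.1:* Let $K=1$ and $N\ge13$. The constants $c_j\ge0$ in the ladder network can be chosen so that, for every $\gamma\in[\kappa^{-(N-2)},\,1/160]$, there is an update-first run with $\alpha=1$ and $B=336$ in which $D(x(n))\ge D^*+1/6$ infinitely often.

## V. CONCLUSIONS

The robustness established in [1] depends on working with path flows. For Gallager's method, bounded delays reduce the worst-case admissible step size from inverse polynomial to $\kappa^{-N}$ on acyclic networks, up to polynomial factors. Once cycles are permitted, no bound in terms of size, inputs, curvature, and delay exists.

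Our schedules are periodic but adversarial, and we make no claim about random delays. We have also not decided whether some instance-dependent step size suffices on each fixed cyclic network with strictly positive lengths. Theorem 3.1 shows that such a step size would have to depend on the lengths themselves.

## APPENDIX

Two observations dispose of blocking in the examples.

- If a node uses a single link, of positive length, and holds an untagged report on it, then its own report is untagged.
- If a node uses only link $l$ and $\delta_{ik}<\delta_{il}$, then the report from $k$ is below $\lambda_i$. Hence $k$ can be blocked only by a tag.

It therefore suffices to check that links are opened on untagged reports. All initial reports are untagged.

In the first two proofs, time $6q+j$ is called *phase* $j$, for $0\le j\le5$. The tables give $\tau_{ik}(6q+j)-6q$. They define nondecreasing functions $\tau_{ik}$ with delays between one and eight.

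*Proof of Theorem 3.1:* Let $Y=[\gamma/(2K),\gamma]$. We maintain two properties.

First, each period begins with node 4 using only $(4,0)$, node 3 only $(3,0)$, and node 2 only $(2,1)$.

Second, the reports have the following forms, where $y$ denotes a member of $Y$ that may differ from one report to another.

| Sent in phase | Reports |
|---|---|
| 0 | $\lambda_1^-=1,\quad\lambda_2^-=2$ |
| 1 | $\lambda_3^+=K+3+y$ |
| 2 | $\lambda_1^+=1+y,\quad\lambda_3^-=2+\rho+y/(4K)$ |
| 5 | $\lambda_2^+=K+3+\rho+y$ |

Choose initial data of this form, and deliver reports as follows.

| Link \ phase | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $(4,3)$ | −4 | −4 | 1 | 1 | 1 | 1 |
| $(3,2)$ | −6 | −6 | −6 | −1 | −1 | −1 |
| $(2,3)$ | −5 | −4 | −4 | −4 | −4 | 1 |
| $(2,1)$ | −6 | −4 | −4 | −4 | −4 | 0 |

*Phase 0 (nodes 1, 2, 4 update).* Node 4 compares $\delta_{40}=4$ with $\delta_{43}=1+\lambda_3^-$. The difference lies in $[1/2,1]$, so it diverts an amount $y\in Y$ to node 3. Nodes 1 and 2 are idle and send $\lambda_1^-$ and $\lambda_2^-$. Node 2 keeps its routing, since $2<\rho+\lambda_3^+$.

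*Phase 1 (node 3).* Node 3 carries $y$ and sends $\lambda_3^+=K+3+y$. It sees $\delta_{32}=\rho+2$, which is smaller by more than $K$. Since $y\le\gamma$, (3.3) moves all its traffic to node 2.

*Phase 2 (nodes 1, 3, 4).* The amount $y$ now follows the path $4,3,2,1,0$. Nodes 1 and 3 send $\lambda_1^+$ and $\lambda_3^-$ and keep their routings. Node 4 holds a report $\lambda_3^+$, so $\delta_{43}-\delta_{40}>K$. It withdraws all of $y$.

*Phase 3 (node 3).* Node 3 is idle, and $\delta_{32}=\rho+\lambda_2^+>K+3=\delta_{30}$. It returns to $(3,0)$.

*Phase 4 (node 2).* Node 2 is idle, and

$$\delta_{23}=\rho+\lambda_3^-\le2+2\rho+\frac{\gamma}{4K}<2+\frac{\gamma}{2K}\le1+\lambda_1^+=\delta_{21}.$$

It switches to $(2,3)$.

*Phase 5 (node 2).* Node 2 now holds $\lambda_3^+$ and $\lambda_1^-$. It sends $\lambda_2^+=\rho+\lambda_3^+$ and returns to $(2,1)$.

Both properties are thus preserved. Link $(3,2)$ is used only in phases 2 and 3, and link $(2,3)$ only in phase 5, so no loop occurs. Links are opened only toward the destination or on reports $\lambda_1^-,\lambda_2^-,\lambda_3^-$. These reports are untagged, even when $\rho=0$.

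Every path from node 4 has zero-flow length at least 3, and link $(4,0)$ always carries at least $1-\gamma$. Hence $D(x(n))\ge3+\frac12-\gamma$. Sending $1/4$ along $4,3,2,1,0$ gives $D^*\le3+\frac{49}{128}+\frac\rho4$. The difference is at least $\frac{15}{128}-\frac1{24}-\frac1{768}>\frac1{16}$. □

*Proof of Theorem 3.2:* Define the *excess* of $\lambda_j$ or $\delta_{jk}$ by subtracting $j$. A report of ladder node $j$ is *low* if its excess is zero, and *high* if its excess exceeds $\sigma f_j$.

We maintain that reports sent in phase 2 are high and those sent in phase 5 are low. We also maintain that each period begins with $s$ on the direct link and nodes $3,\dots,H$ on their skip links. Choose initial data accordingly, and deliver reports as follows.

| Links \ phase | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| step | −7 | −7 | −4 | −4 | −1 | −1 |
| skip | −4 | −4 | −4 | −4 | −1 | −1 |

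The entries $-4$ refer to high reports, and the others to low reports. The origin updates in phases 1 and 3, and the ladder nodes in the remaining phases.

*Phase 0.* The ladder is idle. Node $j\ge3$ sees excess $c_j$ on its step link and excess greater than $\sigma f_{j-2}=c_j$ on its skip link. It switches to the step link.

*Phase 1.* The origin sees excess 0 on its step link and 1 on the direct link. It diverts $y=\min\{1,\gamma/\mu\}$. Since $\gamma>K\sigma$ and $\sigma<1$, we have $y>\sigma$.

*Phase 2.* Every step link carries $y$. Node 1 reports excess $y>\sigma f_1$. Node $j\ge2$ reports excess greater than

$$c_j+\sigma f_{j-1}=\sigma f_j.$$

All these reports are high. The routing changes made in this phase do not matter.

*Phase 3.* The origin sees excess greater than $\sigma f_H=K+1$ on its step link, and at most 1 on the direct link. Since $y\le\gamma$, it withdraws all of $y$.

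*Phase 4.* The ladder is idle and all reports held are low. Since $c_j>0$, every node $j\ge3$ moves entirely to its skip link.

*Phase 5.* Every ladder node keeps its routing and sends a low report.

This completes the induction. The links that must be opened lead to the destination or carry low reports, and low reports are untagged.

The cost is always at least $s+\frac12-\gamma$, and it equals $s+\frac12$ in phase 0. The route that takes every available skip link has zero-flow length $s$, and the slopes of its lengths sum to at most 2. Sending $1/3$ along it gives $D^*\le s+\frac29+\frac19=s+\frac13$. □

*Proof of Theorem 3.3:* As in [1], we sum a descent inequality and absorb its error terms. The new task is to control reports that can jump. Step 2 bounds their rises by a Fibonacci recursion, and Step 3 shows that their falls introduce no further exponential factor.

For each destination, number the nodes $0,\dots,N-1$ so that permitted links lead to smaller numbers. By induction on this numbering, all $\lambda_i$ and $\delta_{ik}$ are bounded sequences.

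Let $W$ be a positive integer, to be chosen last, and let $M=N(W+2)B$. The letter $A$ denotes constants bounded by fixed polynomials in $N,B,K,1/\alpha$. They do not depend on $W$, $\gamma$, or $L$.

For a horizon $T$, write $\|z\|^2=\sum_{n=M+B}^T z(n)^2$. The symbol $O(1)$ denotes a quantity that stays bounded as $T\to\infty$; it may depend on all other data. We repeatedly use the fact that, for a bounded sequence $z$, the sequence of sums of $Q$ consecutive terms has norm at most $Q\|z\|+O(1)$.

Define

$$g_i(n)=\sum_k\Delta_{ik}(n)a_{ik}(n),\qquad G(n)=\sum_i\hat t_i(n)g_i(n),\qquad \Gamma^2=\sum_{n=M+B}^TG(n),$$

with $g_i(n)=0$ when $i$ does not update. Also define

$$v(n)=|\bar x(n+1)-\bar x(n)|_1+|x(n)-\bar x(n)|_1,\qquad V[p,n]=\sum_{m=p}^nv(m).$$

Any two of the vectors $x(m)$, $\bar x(m)$ with $p\le m\le n$, and $\bar x(n+1)$, are within $V[p,n]$ in the norm $|\cdot|_1$. The same bound holds for the link flows and node traffic derived from them, and for averages of these.

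*Step 1: Movement of the flows.* We show that

$$\|v\|\le A\sqrt\gamma\,\Gamma+O(1). \tag{A.1}$$

Let $u(n)=\sum_{i,k}\hat t_i(n)\Delta_{ik}(n)$. By (3.3), $\hat t_i\Delta_{ik}\le\gamma a_{ik}$, so the Cauchy–Schwarz inequality gives $u(n)^2\le A\gamma G(n)$.

Fix $n$, and put

$$\psi_{ik}=\min_{n-iB\le m\le n+1}\phi_{ik}(m),\qquad y_i=r_i+\sum_ly_l\psi_{li}.$$

The traffic $\bar t_i$ depends only on the fractions at nodes $l>i$. These fractions are at least $\psi$ throughout $[n-(i+1)B,n]$, so $\bar t_i\ge y_i$ on that interval. By (3.1), $t_i\ge\alpha\bar t_i$. Therefore $\hat t_i(m)\ge\alpha y_i$ for $n-iB\le m\le n$. Moreover,

$$1-\sum_k\psi_{ik}\le\sum_{m=n-iB}^n\sum_k\Delta_{ik}(m).$$

If traffic is routed by the fractions $\psi$, the total amount lost before reaching the destinations is thus

$$\sum_{i\neq 0}y_i\Big(1-\sum_k\psi_{ik}\Big)\le\frac1\alpha\sum_{m=n-NB}^nu(m).$$

Both $\bar x(n)$ and $\bar x(n+1)$ dominate the path flows generated by $\psi$. Their distance is therefore at most twice this amount. Finally, (3.1) gives

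$$|x(n)-\bar x(n)|_1\le(1-\alpha)\big(|x(n-1)-\bar x(n-1)|_1+|\bar x(n)-\bar x(n-1)|_1\big).$$

Taking norms proves (A.1).

*Step 2: Rises of the marginal costs.* Fix $n$, and let $\omega=\omega(n)=L\,V[n-M-B,n]$. Each measured length varies by at most $\omega$ on $[n-M,n]$. We claim that

$$\lambda_i(q)-\lambda_i(p)\le(f_{i+3}-2)\omega\qquad\text{if }n-M+iB\le p\le q\le n. \tag{A.2}$$

This is trivial for $i=0$. Assume it for the nodes below $i$. Since $\tau_{ik}$ is nondecreasing, (3.2) gives, for the same range of $p$ and $q$,

$$\delta_{ik}(q)-\delta_{ik}(p)\le(f_{k+3}-1)\omega. \tag{A.3}$$

Place a token on link $(i,k)$ with probability $\phi_{ik}(p)$. At each update, move it from its link $k$ to $k^*$ with probability $\Delta_{ik}/\phi_{ik}$. Its distribution at time $q$ is $\phi_i(q)$. Hence $\lambda_i(q)-\lambda_i(p)$ is the expectation of $\delta_{il}(q)-\delta_{ik}(p)$, where $k$ and $l$ are the initial and final positions of the token.

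If $k=l$, (A.3) bounds this difference by $(f_{i+3}-2)\omega$. If $k\ne l$, then $l$ was a minimizer at some time $m\in[p,q-1]$, so $\delta_{il}(m)\le\delta_{ik}(m)$. Consequently,

$$\delta_{il}(q)-\delta_{ik}(p)\le[\delta_{il}(q)-\delta_{il}(m)]+[\delta_{ik}(m)-\delta_{ik}(p)]\le(f_{l+3}+f_{k+3}-2)\omega.$$

As $k$ and $l$ are distinct and smaller than $i$, we have $f_{l+3}+f_{k+3}\le f_{i+3}$. This proves (A.2).

Put $\varepsilon=\varepsilon(n)=f_{N+2}\,\omega(n)$. We have shown that no $\lambda_i$ or $\delta_{ik}$ rises by more than $\varepsilon$ between two times in $[n-M+NB,n]$.

*Step 3: Falls of the marginal costs.* Define $\beta=\beta(n)\ge0$ and $p_i$ by

$$\beta^2=\frac K{\gamma W}\sum_{m=n-M}^nG(m),\qquad p_i=n-M+NB+i(W+1)B.$$

We claim that, for $i\ge1$,

$$\lambda_i(p)-\min_l\delta_{il}(q)\le i(\beta+2\varepsilon)\qquad\text{if }p_i\le p\le q\le n. \tag{A.4}$$

This implies the same bound on $\lambda_i(p)-\lambda_i(q)$. The latter bound is trivial for $i=0$, which starts the induction.

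Choose $k$ with $\phi_{ik}(p)>0$ and $\delta_{ik}(p)\ge\lambda_i(p)$. We first find an update time $m\in[p-WB,p-1]$ with $a_{ik}(m)\le\beta$.

There are at least $W$ updates of node $i$ in this interval. If $k=k^*$ at one of them, take that time. Otherwise $\phi_{ik}$ never increases on the interval and is still positive at time $p$. At each of these updates, $\hat t_i$ is then positive and the second term in (3.3) is the minimum. It follows that $G(m)\ge\gamma a_{ik}(m)^2/K$ at each of them, and one of them has $a_{ik}(m)\le\beta$.

For every $l\in S(i)$, Step 2 and the induction hypothesis now give

$$\begin{aligned}\lambda_i(p)&\le\delta_{ik}(m)+\varepsilon\le\delta_{il}(m)+\beta+\varepsilon\\&\le\delta_{il}(q)+\omega+(i-1)(\beta+2\varepsilon)+\beta+\varepsilon.\end{aligned}$$

The hypothesis applies because $p_{i-1}\le\tau_{il}(m)\le\tau_{il}(q)\le n$. Since $\omega\le\varepsilon$, (A.4) follows.

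*Step 4: Variation of the marginal costs.* Let $d(n)$ be the sum of $|z(n+1)-z(n)|$ over all the sequences $z=\lambda_i$ and $z=\delta_{ik}$.

Since $p_{N-1}=n-(W+1)B\le n-W-B$, Step 3 gives $z(n-W)-z(n)\le N(\beta+2\varepsilon)$ for each such $z$. By Step 2, each of the $W$ increments between these times is at most $\varepsilon$. The total variation equals the net fall plus twice the sum of the positive increments. Therefore

$$\Big(\sum_{m=n-W}^{n-1}d(m)^2\Big)^{1/2}\le\sum_{m=n-W}^{n-1}d(m)\le A\big(W\varepsilon(n)+\beta(n)\big).$$

Taking norms in $n$ yields

$$\sqrt W\,\|d\|\le A\big(W\|\varepsilon\|+\|\beta\|\big)+O(1).$$

Because $M\le AW$, the definitions give

$$\|\varepsilon\|\le A\kappa^NLW\|v\|+O(1),\qquad\|\beta\|\le A\Gamma/\sqrt\gamma+O(1).$$

Together with (A.1), these bounds imply

$$\|d\|\le A\big(W^{3/2}\kappa^NL\gamma+W^{-1/2}\big)\frac{\Gamma}{\sqrt\gamma}+O(1). \tag{A.5}$$

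*Step 5: Descent.* Define the exact marginal costs of $\phi(n)$ by

$$\bar\delta_{ik}=D'_{ik}(\bar F_{ik})+\bar\lambda_k,\qquad\bar\lambda_i=\sum_k\phi_{ik}\bar\delta_{ik},\qquad\bar\lambda_0=0.$$

Let $e(n)=\max_{i,k}|\delta_{ik}(n)-\bar\delta_{ik}(n)|$. Comparing with (3.2), node by node in increasing order, gives

$$e(n)\le N\Big(L\,V[n-B,n]+\sum_{m=n-B}^{n-1}d(m)\Big). \tag{A.6}$$

For any routing $\phi'$, with node traffic $t'$ and link flows $F'$, we have the identity

$$\sum_{(i,k)}D'_{ik}(\bar F_{ik})(F'_{ik}-\bar F_{ik})=\sum_it'_i\sum_k(\phi'_{ik}-\phi_{ik})\bar\delta_{ik}, \tag{A.7}$$

which underlies the optimality conditions in [2]. To verify it, substitute $D'_{ik}(\bar F_{ik})=\bar\delta_{ik}-\bar\lambda_k$ and use $\sum_it'_i\phi'_{ik}=t'_k-r_k$. This shows that $\sum D'_{ik}(\bar F_{ik})F'_{ik}$ equals the right side plus $\sum_ir_i\bar\lambda_i$. Then subtract the case $\phi'=\phi$.

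Apply (A.7) with $\phi'=\phi(n+1)$. We use three facts.

1) We have $\bar t_i(n+1)|\phi_{ik}(n+1)-\phi_{ik}(n)|\le2v(n)$, since both $\bar t_i\phi_{ik}$ and $\bar t_i$ change by at most $v(n)$.

2) We have $\sum_k(\phi_{ik}(n+1)-\phi_{ik}(n))\delta_{ik}(n)=-g_i(n)$. Hence

$$g_i(n)=\lambda_i(n)-\lambda_i(n+1)+\sum_k\phi_{ik}(n+1)\big(\delta_{ik}(n+1)-\delta_{ik}(n)\big)\le d(n).$$

3) We have $|\bar t_i(n+1)-\hat t_i(n)|\le V[n-B,n]$.

In (A.7), replace first $\bar\delta$ by $\delta$ and then $\bar t_i(n+1)$ by $\hat t_i(n)$. With the Lipschitz bound on the lengths, we obtain

$$D(\bar x(n+1))-D(\bar x(n))\le-G(n)+A\big(v(n)e(n)+d(n)V[n-B,n]+Lv(n)^2\big).$$

Sum over $n$, and apply the Cauchy–Schwarz inequality with (A.1), (A.5), and (A.6). Since $D$ is bounded on the feasible set,

$$\Gamma^2\le A_0\big(W^{3/2}\kappa^NL\gamma+W^{-1/2}\big)\Gamma^2+O(1)(1+\Gamma),$$

where $A_0\ge1$ is a polynomial in $N,B,K,1/\alpha$.

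Choose $W=\lceil16A_0^2\rceil$, and choose a polynomial $P\ge4A_0W^{3/2}$. Under the hypothesis on $\gamma$, the coefficient of $\Gamma^2$ on the right is at most $1/2$. Thus $\Gamma$ stays bounded as $T\to\infty$. It follows that $G$, $v$, $d$, $e$, $\varepsilon$, and $\beta$ all tend to zero. In particular, $x(n)-\bar x(n)\to0$.

*Step 6: Optimality.* By (A.4) with $p=q=n$,

$$\xi(n):=\max_{i\ne0}\big(\bar\lambda_i(n)-\min_k\bar\delta_{ik}(n)\big)\le N\big(\beta(n)+2\varepsilon(n)\big)+2e(n)\to0.$$

Take $\phi'$ in (A.7) to be an optimal routing. Convexity gives $D^*\ge D(\bar x(n))-\xi(n)\sum_{i\neq 0}t'_i$. Hence $D(\bar x(n))\to D^*$, and so $D(x(n))\to D^*$. By continuity, every limit point is optimal. □

*Proof of Corollary 3.1:* For large $N$, Theorems 3.2 and 3.3 give

$$\frac{\kappa^{-N}}{P(N,B,K,1/\alpha)}\le\gamma_N\le\frac{K(K+1)}{f_{N-2}},$$

and $f_{N-2}^{1/N}\to\kappa$. □

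*Proof of Theorem 4.1:* For $1\le j\le H$, put

$$w_j=\kappa^{j-H},\qquad h_j=4w_j-2w_j^2.$$

Let $c_j=h_{j-2}$ for $3\le j\le H$, and $c_1=c_2=c_s=0$. Define

$$U_j=\sum_{i\le j}c_i+\frac14\Big(1+\frac{j-1}H\Big).$$

Since $\sum_{i\ge2}\kappa^{-i}=1$, we have $U_j\le9/2$.

A report of node $j$ is now called high if its excess lies in $(h_{\max\{j,2\}},\,U_j]$. We have $h_2<4\kappa^{2-H}<20\gamma\le1/8$. For $j\ge3$, the number $X_j=h_{j-2}+h_{j-1}$ satisfies $4w_j-1.06w_j^2\le X_j\le4w_j$. Therefore

$$X_j-\frac{X_j^2}{20}\ge4w_j-1.86w_j^2>h_j. \tag{A.8}$$

In particular, $h_j<c_j+h_{j-1}$. By induction all the intervals defining high reports are nonempty, so suitable initial data exist.

Use the schedule of Theorem 3.2 with two changes. Repeat each of phases 1 and 3 forty times. Follow every step by a step without updates, in which measurements and received reports are held fixed and new reports are sent. Each link uses the report from the same phase and period as before. The run is update-first, its period is 168, and no report in use is more than two periods old.

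Phases 0, 4, and 5 work as before. In phase 1, the diverted amount $y$ never exceeds $40\gamma\le1/4$. Each update adds $\gamma(1-y-y/H)\ge\gamma/2$, so the phase ends with $20\gamma\le y\le40\gamma$.

In phase 2, node 1 reports excess $y$, and node 2 adds $y/H$ to a high report of node 1. Both reports are high.

At node $j\ge3$, the step link has an excess $X\in(X_j,U_j]$, and the skip link has nonnegative excess. The update moves a fraction at most $\gamma X/y\le X/20$, and saves at most $X$ per unit moved. The excess reported after the update therefore lies in $[X-X^2/20,\,X]$. The function $X-X^2/20$ increases on $[0,10]$, so (A.8) shows that this report is high.

In phase 3, the origin sees excess greater than $h_H=2$ on its step link and at most 1 on the direct link. Each update withdraws at least $\gamma$, or all that remains. Forty updates therefore empty the ladder.

Every period thus begins with cost $s+\frac12$, whereas $D^*\le s+\frac13$ as before. □
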